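# Source Coding for Graph Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Patterns of i.i.d. sequences belong to a much larger family of sources, the random graphs sampled from graph limits. Entropy has no fixed scale in this family: on $n$ vertices it may be linear, quadratic, or in between. We prove coding theorems at the scale of the entropy itself. For every graphon with edge density strictly between 0 and 1, the information content of the sample divided by its entropy tends to 1 almost surely. The analogue for 3-uniform hypergraphs is false. If the graphon is known and the entropy is superlinear, the entropy is asymptotically attained by vertex labels, each adjacency being decoded from two labels and the two vertex numbers. Suppose instead that the graphon is only known to be a limit of a hereditary class that has a nontrivial limit. Then the best worst-case ratio of code length to ideal code length is the least $\gamma\ge1$ such that these limits generate at most $n^{(\gamma+o(1))n}$ labeled graphs on $n$ vertices. When it is finite, a mixture code attains it. For classes with joint embedding, one code attains the entropy of every nontrivial limit if and only if $\gamma=1$.**

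## I. INTRODUCTION

Many large data sets record relations between objects whose names carry no meaning. Examples include which sensors are within range of each other, which users interact, and which words of a text are equal. In the last example the record is the *pattern* of the text.

The compression of patterns is well understood. Patterns of i.i.d. sequences satisfy an equipartition property [1], and one code compresses all of them with vanishing redundancy per symbol [2]. Santhanam and Madiman [3] connected this theory with exchangeability and graph limits. They noted that patterns are the random graphs generated by one particular graphon, the equality kernel. They also showed that the mixture codes given by the Ewens formula have linear worst-case redundancy. We ask how much of the theory holds for an arbitrary graph limit, and how well mixture codes can perform there.

Let $G_n$ be the random graph on $[n]=\{1,\dots,n\}$ sampled from a graphon $W$, and let $P_W$ be its law. Write
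$$h_n=\log\frac1{P_W(G_n)},\qquad H_n=\mathbb E h_n .$$
Call $W$ *nontrivial* if its edge density lies strictly between 0 and 1. The limit of $H_n/n^2$ is classical [4], [5]. However, it is zero for every $\{0,1\}$-valued graphon, including those of patterns and of geometric graphs, and no other fixed normalization serves for all of these [6]. Our first result is a Shannon–McMillan–Breiman theorem that requires no knowledge of the scale.

**Theorem 1:** For every nontrivial graphon, $h_n/H_n\to1$ almost surely and in $L^2$.

In Section III, we prove this theorem and show that it fails for 3-uniform hypergraphs.

In Section IV, we show that when $W$ is known and $H_n/n\to\infty$, the entropy can be attained by a code that answers an adjacency query by reading two vertex labels.

In Section V, the graphon is an unknown limit of a hereditary class. We determine exactly the worst-case factor by which a universal code must exceed the ideal length. For classes with joint embedding, we also characterize when universality costs nothing to first order on each fixed source, and when it costs a bounded factor. For unit ball graphs in $\mathbb R^d$, the factor is $d$ in both senses.

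Section II reviews earlier work and the tools we use. We make no claims about computational efficiency.

## II. PRELIMINARIES

### A. The graph limit approach

A graphon is a symmetric measurable function $W:\mathcal A^2\to[0,1]$ on a standard Borel probability space $(\mathcal A,\mu)$. Draw $X_1,X_2,\ldots$ independently from $\mu$, together with independent uniform variables $U_{ij}\in[0,1)$ for $i<j$. Join $i$ and $j$ when $U_{ij}<W(X_i,X_j)$, and let $G_n$ be the restriction to $[n]$. This construction gives exactly the extremal exchangeable random graphs [7], [8]. The blocks
$$Y_j=(X_j,U_{1j},\dots,U_{j-1,j})$$
are independent, and $Y_i,Y_j$ determine whether $i$ and $j$ are adjacent.

Aldous [4] and Janson [5, Theorem D.5] showed that $H_n/\binom n2$ converges to the mean binary entropy of $W(X_1,X_2)$. Hatami and Norine [6] showed that, when this limit is zero, $H_n$ can still grow as fast as any prescribed subquadratic function. Equipartition has been proved for particular models, among them patterns [1], unlabeled Erdős–Rényi graphs [9], and soft random geometric graphs [10].

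A class $\mathcal C$ of finite graphs is *hereditary* if it is closed under isomorphism and induced subgraphs. We write $\mathcal C_n$ for its members on $[n]$. A graphon is a limit of graphs in $\mathcal C$ if and only if $G_n\in\mathcal C$ almost surely for all $n$ [11, Lemma 3.2]. Hatami, Janson and Szegedy [11] related $|\mathcal C_n|$ to the entropy of these limits at the scale $n^2$.

### B. The universal compression approach

A *code* $q$ specifies, for each $n$, a probability distribution on the graphs on $[n]$. Its length on $G$ is $\log(1/q(G))$. Logarithms are natural unless a base is shown. A *mixture code* is a mixture of the laws $P_W$, with weights that do not depend on the sample size.

For patterns, the optimal redundancy is $n^{1/3}$ up to logarithmic factors [12], while the usual Chinese restaurant mixtures are not universal [3], [13]. Codes attaining the entropy to first order are known for stochastic block models [14], and there is a universal theory for sparse graphs with a local weak limit [15]. Since $H_n$ has no fixed scale, we compare code lengths by their ratio. This criterion has been used for sequences in [16], [17].

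### C. The adjacency labeling approach

An adjacency labeling gives each vertex a string, so that adjacency can be decided from two strings [18]. For every hereditary class, the counting lower bound can be met up to $o(n)$ bits per vertex [19]. That error term exceeds the main term for classes with $2^{o(n^2)}$ members. Indeed, some hereditary classes with $2^{O(n\log n)}$ members need labels of length $n^{\Omega(1)}$, refuting the implicit graph conjecture [20]. Section IV treats the expected total length for a fixed source.

### D. Three tools

*Shearer's inequality* [21]. Let $F$ be a random graph on $[m]$. Let $S\subseteq[m]$ be a random set, independent of $F$, that contains each pair with probability at least $\theta$. Then $H(F[S]\mid S)\ge\theta H(F)$.

In particular, $H_n/\binom n2$ is nonincreasing. Moreover, the adjacencies of disjoint pairs are independent. With $a_n=H_n/n$, we obtain for $n\ge2$
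$$H_n-H_{n-1}\le 2a_n,\qquad H_n\ge\lfloor n/2\rfloor H_2. \tag{1}$$

*The Efron–Stein inequality* [22, Theorem 3.1]. Let $f$ be a square-integrable function of independent variables, and let $f_i$ be a square-integrable function of all but the $i$th. Then $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$.

*Channel simulation* (Li and El Gamal [23, Section II], building on [24]). Let $y(1),y(2),\ldots$ be i.i.d. with law $\pi$, and let $t_1<t_2<\cdots$ be an independent Poisson process of rate one. We call this collection a codebook for $\pi$. For $\nu\ll\pi$, let $J$ minimize $t_j/\frac{d\nu}{d\pi}(y(j))$. Then
$$y(J)\sim\nu,\qquad \mathbb E\log J\le D(\nu\|\pi)+c_0, \tag{2}$$
where $c_0=e^{-1}+\log2<1.07$.

## III. GRAPH LIMITS AND EQUIPARTITION

### A. The information in one vertex

Let $R_n$ be the vector of adjacencies between $n$ and $[n-1]$, and put
$$\Delta_n=h_n-h_{n-1}=-\log\Pr(R_n\mid G_{n-1})\ge0 .$$
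Here and below, a conditional mass function is evaluated at the observed value.

We compare $\Delta_n$ with the cost of a new vertex when the earlier $X_j$ are known. Sample one extra vertex $0$, let $B_j$ indicate whether it is adjacent to $j$, and set
$$g_m=-\log\Pr(B_1^m\mid X_1^m),\qquad \eta_m=\mathbb Eg_m .$$
Since $\Pr(B_1^m\mid X_1^{m+1})=\Pr(B_1^m\mid X_1^m)$, the sequence $g_m$ is nondecreasing. The mean cost of not knowing the earlier $X_j$ is
$$\delta_n=H_n-H_{n-1}-\eta_{n-1}.$$
Standard chain rule bounds show that this cost is controlled by the growth of $a_n$.

**Lemma 1:** For $n\ge2$, $\;0\le\delta_n\le(n-1)(a_n-a_{n-1})$.

*Proof:* Given $X_1^{n-1}$, the pair $(X_n,R_n)$ is independent of $G_{n-1}$. Hence
$$\eta_{n-1}=H(R_n\mid X_1^{n-1},G_{n-1})\le H(R_n\mid G_{n-1}),$$
which is the first inequality.

Let $b=H(G_2\mid X_1,X_2)$. As the $X_i$ are independent,
$$I(X_1^n;G_n)\le\sum_{i=1}^n I\big(X_i;G_n\mid (X_j)_{j\in[n]\setminus\{i\}}\big)=n\big(\eta_{n-1}-(n-1)b\big).$$
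Adding $H(G_n\mid X_1^n)=\binom n2b$ gives $a_n\le\eta_{n-1}$. Therefore $\delta_n\le H_n-H_{n-1}-a_n=(n-1)(a_n-a_{n-1})$. ∎

In particular $a_n$ is nondecreasing. Using (1), we also have
$$\sum_{n=2}^m\frac{\delta_n}{n}\le a_m,\qquad \eta_{m-1}\le2a_m,\qquad H_m\ge\sum_{n<m}\eta_n. \tag{3}$$

### B. Variance across scales

A rare vertex may carry information of order $n$, which is comparable to $H_n$ when the entropy grows slowly. The next lemma limits the combined effect of such vertices over all sample sizes.

**Lemma 2:** For every graphon and every $m\ge2$,
$$\sum_{n=2}^m\frac{\operatorname{Var}h_n}{n^3}\le3+30a_m .$$

*Proof:* The information content of $G_n$ with vertex $i$ deleted does not depend on $Y_i$. By exchangeability, its difference from $h_n$ has the law of $\Delta_n$. The Efron–Stein inequality gives
$$\operatorname{Var}h_n\le n\,\mathbb E\Delta_n^2. \tag{4}$$
The vector $R_n$ takes at most $2^{n-1}$ values, and $x^2e^{-x}$ decreases for $x\ge2$. Thus, for $n\ge2$,
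$$\mathbb E\big[\Delta_n^2\,\mathbf 1\{\Delta_n>2n\}\big]\le2^{n-1}(2n)^2e^{-2n}\le1. \tag{5}$$

Write $\Delta_n=\tilde g_n+\Lambda_n$, where $\tilde g_n=-\log\Pr(R_n\mid X_1^{n-1})$ has the law of $g_{n-1}$. Then $\mathbb E\Lambda_n=\delta_n$. Conditioning on $X_1^{n-1}$ and $G_{n-1}$ shows that
$$\mathbb Ee^{-\Lambda_n}=\mathbb E\,\frac{\Pr(R_n\mid G_{n-1})}{\Pr(R_n\mid X_1^{n-1})}\le1 .$$
Since $(x-1)_+\le x-1+e^{-x}$ for all real $x$, it follows that $\mathbb E(\Lambda_n-1)_+\le\delta_n$.

From $\Delta_n\le\tilde g_n+1+(\Lambda_n-1)_+$ we get
$$\min(\Delta_n,2n)^2\le3\min(\tilde g_n,2n)^2+3+6n(\Lambda_n-1)_+ .$$
Take expectations, and use (5) and $g_{n-1}\le g_{m-1}$. For $2\le n\le m$,
$$\mathbb E\Delta_n^2\le4+3\,\mathbb E\min(g_{m-1},2n)^2+6n\delta_n .$$
For every $x\ge0$,
$$\sum_{n\ge1}\frac{\min(x,2n)^2}{n^2}\le\int_0^\infty\min(x/t,2)^2\,dt=4x .$$
Consequently, by (3),
$$\sum_{n=2}^m\frac{\mathbb E\Delta_n^2}{n^2}\le3+12\eta_{m-1}+6a_m\le3+30a_m .$$
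Now apply (4). ∎

*Proof of Theorem 1:* Nontriviality means that $a_2>0$. Put $v_n=\operatorname{Var}(h_n/H_n)$. Group the integers $n\ge2$ according to the index $j\ge0$ for which $2^ja_2\le a_n<2^{j+1}a_2$. Applying Lemma 2 to the finite initial segments of each group gives
$$\sum_{n\ge2}\frac{v_n}{n}=\sum_{n\ge2}\frac{\operatorname{Var}h_n}{n^3a_n^2}\le\sum_{j\ge0}\frac{3+30\cdot2^{j+1}a_2}{4^ja_2^2}<\infty .$$

We finish with the subsequence argument of [25]. Fix $c>1$. For large $k$, let $n_k$ minimize $v_n$ over the integers in $[c^k,c^{k+1})$. The sum of $1/n$ over this interval tends to $\log c$, so $\sum_kv_{n_k}<\infty$. Hence $h_{n_k}/H_{n_k}\to1$ almost surely and in $L^2$.

Both $h_n$ and $H_n$ are nondecreasing, so for $n_k\le n\le n_{k+1}$,
$$\frac{h_{n_k}}{H_{n_{k+1}}}\le\frac{h_n}{H_n}\le\frac{h_{n_{k+1}}}{H_{n_k}} .$$
As $H_n/\binom n2$ is nonincreasing, $\limsup_k H_{n_{k+1}}/H_{n_k}\le c^4$. Letting $c\downarrow1$ along a sequence proves both assertions. ∎

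The usual typical set argument now gives the fixed-length coding theorem and its strong converse. For every nontrivial graphon and every $0<\epsilon<1$, the smallest set of graphs with probability at least $1-\epsilon$ has $e^{(1+o(1))H_n}$ elements.

### C. Hypergraphs

Exchangeability and extremality alone do not imply Theorem 1.

**Proposition 1:** There is a random 3-uniform hypergraph, whose edges are a fixed symmetric function of i.i.d. vertex variables, for which $H_n>0$ for $n\ge3$ and $h_n/H_n$ does not tend to 1 in probability.

*Proof:* Let $n_1=8$ and $n_{k+1}=n_k^2$. Each vertex has type $k\ge1$ with probability $1/n_k$, and type 0 otherwise. Each vertex $i$ also has independent uniform vectors $v_i^{(k)}\in\mathbb F_2^{2n_k}$, $k\ge1$. A triple is an edge when two of its vertices $i,j$ have type 0, the third has some type $k\ge1$, and $\langle v_i^{(k)},v_j^{(k)}\rangle=1$.

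Take $n=n_k$ and let $k\to\infty$. With probability tending to $1/e$, all types are below $k$. On this event the hypergraph is determined by the types and the vectors of index below $k$, so it takes $e^{o(n^2)}$ values. Thus $\liminf_k\Pr(h_n\le\epsilon n^2)\ge1/e$ for every $\epsilon>0$.

With probability tending to $1-1/e$, some vertex has type $k$ and at least $n/2$ have type 0. Given such types, the hypergraph reveals the inner products of index $k$ between two disjoint sets of $n/4$ vertices. The vectors of the first set are linearly independent with probability tending to 1. Given any such vectors, these products are independent fair bits. So $H_n=\Omega(n^2)$ along this sequence. ∎

## IV. GRAPH LIMITS AND LOCAL DECODING

A *local code* assigns strings $z_1,\dots,z_n$, from a fixed prefix-free set of binary strings, to each graph $G$ on $[n]$ with $P_W(G)>0$. The adjacency of $i$ and $j$ must be a function of $(i,j,z_i,z_j)$. This function may depend on $W$ and $n$, but not on $G$. The length in nats is $(\log2)\sum_i|z_i|$. Concatenating the labels gives a prefix code for $G$, so the expected length is at least $H_n$.

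**Theorem 2:** For every graphon and every $n$, there is a local code of expected length at most
$$H_n+2n\log(1+H_n/n)+4n .$$
This is $(1+o(1))H_n$ whenever $H_n/n\to\infty$.

*Proof:* We sample $Y_1^n$ from its conditional law given the graph, one block at a time, and use codebook indices as labels. Let $\pi_i$ be the law of $Y_i$, and take independent codebooks for $\pi_1,\dots,\pi_n$.

Fix $G$ with $P_W(G)>0$, and define
$$p_i(y_1^i)=\Pr(G_n=G\mid Y_1^i=y_1^i).$$
Thus $p_0=P_W(G)$, and $p_n$ is the indicator that $y_1^n$ generates $G$. Suppose $y_1^{i-1}$ has been selected with $p_{i-1}>0$. Let $\nu_i$ have density $p_i(y_1^{i-1},\cdot)/p_{i-1}(y_1^{i-1})$ with respect to $\pi_i$. Use (2) to select an index $J_i$ in codebook $i$, and let $y_i$ be the corresponding entry.

Codebook $i$ is independent of the earlier selections, so $y_i$ has conditional law $\nu_i$. Hence $y_1^n$ has density $p_n/p_0$ with respect to $\prod_i\pi_i$, and it generates $G$ almost surely. By (2) and the chain rule for relative entropy,
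$$\sum_i\mathbb E\log J_i\le\sum_i\mathbb E D(\nu_i\|\pi_i)+c_0n=\log\frac1{P_W(G)}+c_0n .$$

Average over $G$. There are finitely many graphs, so we can fix codebooks for which every $G$ is generated correctly and $\frac1n\sum_i\mathbb E\log J_i\le a_n+c_0$. The expectation is now over $G$ alone.

Let $z_i$ be the Elias delta code of $J_i$. Its length is at most $\log J_i+2\log(1+\log_2J_i)+\log2$ nats. Jensen's inequality bounds the expected length per vertex by
$$a_n+c_0+2\log\Big(1+\frac{a_n+c_0}{\log2}\Big)+\log2\le a_n+2\log(1+a_n)+4 .$$
The decoder looks up $y_i$ and $y_j$, which determine the adjacency. ∎

If $H_n/(n\log n)\to\infty$, the vertex numbers can be included in the labels at negligible cost. The result is an ordinary adjacency labeling, with labels of varying length, whose expected total length is $(1+o(1))H_n$.

## V. GRAPH LIMITS AND UNIVERSAL COMPRESSION

Throughout this section, $\mathcal C$ is a hereditary class with at least one nontrivial limit. Let $\mathcal C^\circ\subseteq\mathcal C$ be the hereditary class of graphs that have positive probability under some limit of $\mathcal C$. Define
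$$\gamma=\max\Big\{1,\ \limsup_{n\to\infty}\frac{\log|\mathcal C_n^\circ|}{n\log n}\Big\}\in[1,\infty].$$

The *worst-case ratio* $\hat\rho(\mathcal C)$ is the infimum of the numbers $c$ for which some code satisfies
$$\log\frac1{q(G)}\le c\log\frac1{P_W(G)}+o(n), \tag{6}$$
uniformly over limits $W$ of $\mathcal C$ and graphs $G$ on $[n]$ with $P_W(G)>0$. The *sourcewise ratio* is
$$\rho(\mathcal C)=\inf_q\,\sup_W\,\limsup_{n\to\infty}\frac{\mathbb E\log(1/q(G_n))}{H_n},$$
where $W$ ranges over the nontrivial limits of $\mathcal C$.

### A. Counting graphs by their symmetry

A graph $G$ on $n$ vertices has $N(G)=n!/|\operatorname{Aut}G|$ distinct labelings. Exchangeability gives
$$P_W(G)\le1/N(G). \tag{7}$$
For patterns, this is the bound used in [3] to study the Ewens codes. To compete with it, we need to know that few graphs have $N(G)$ small.

Note first that $N(F')\le N(F)$ whenever $F'$ is an induced subgraph of $F$. Indeed, suppose they have $k$ and $K$ vertices. The automorphisms of $F$ that fix every vertex outside $F'$ form a subgroup of index at most $K!/k!$, and this subgroup embeds in $\operatorname{Aut}F'$.

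**Lemma 3:** Suppose $\gamma<\infty$ and $\epsilon>0$. There is a constant $C$ such that, for all $K,M\ge1$, at most $CK^{\epsilon K}M^{\gamma-1}$ isomorphism types of $K$-vertex graphs $F\in\mathcal C^\circ$ have $N(F)\le M$.

*Proof:* Fix $0<\delta<\min\{1,\epsilon/(\gamma+2)\}$, and call a prime $p$ large if $p>(3/\delta)^2$. For large $p$, put $t=\lceil\sqrt p\,\rceil$ and
$$D_p=\{0,1,\dots,t-1\}\cup\{t,2t,\dots,t^2\}\subseteq\mathbb Z_p .$$
Then $D_p-D_p=\mathbb Z_p$ and $|D_p|\le3\sqrt p<\delta p$.

We shrink $F$ in rounds, starting with no vertex marked. Suppose the current graph has an automorphism $\sigma$ of large prime order $p$ that fixes every marked vertex. Name the vertices it moves $(a,x)\in[c]\times\mathbb Z_p$, so that $\sigma(a,x)=(a,x+1)$. Mark those with $x\in D_p$, and delete the other moved vertices.

A round can be undone from $c$, $p$ and the names of the newly marked vertices. Since $D_p-D_p=\mathbb Z_p$, a power of $\sigma$ carries any two moved vertices to two newly marked ones. Likewise, a power of $\sigma$ carries a moved vertex and a fixed vertex to a newly marked vertex and the same fixed vertex. So every deleted adjacency equals a known surviving one.

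Continue until no such $\sigma$ exists, and call the final graph $F'$. Marked vertices are never moved or deleted afterwards. The sets moved in different rounds are therefore disjoint, so the products $cp$ sum to at most $K$ and at most $\delta K$ vertices are marked. There are at most $4^K$ possible sequences of pairs $(c,p)$. For each, there are at most $K^{\delta K}$ ordered lists of marked vertices in $F'$. Thus each type of $F'$ arises from at most $4^KK^{\delta K}$ types of $F$.

Consider the group of automorphisms of $F'$ that fix every marked vertex. Its order divides $K!$ and, by Cauchy's theorem, has no large prime factor. Each prime divides $K!$ at most $K$ times, so this order is at most $C_1^K$, where $C_1$ depends only on $\delta$. Hence
$$|\operatorname{Aut}F'|\le A:=C_1^KK^{\delta K}.$$
If $F'$ has $k$ vertices, then $k!/A\le N(F')\le M$. By the definition of $\gamma$, there is a constant $C_2$ with $|\mathcal C_k^\circ|\le C_2(k!)^\gamma k^{\delta k}$ for all $k$. The number of possible types of $F'$ on $k$ vertices is therefore at most
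$$\frac{A\,|\mathcal C_k^\circ|}{k!}\le C_2K^{\delta K}A\,(AM)^{\gamma-1}.$$
Summing over $k\le K$ bounds the number of types of $F$ by $e^{O(K)}K^{(\gamma+2)\delta K}M^{\gamma-1}$. ∎

The factor $K^{\epsilon K}$ is too large for graphs with very few labelings. We remove it by first merging twins. Two vertices are *twins* if transposing them is an automorphism. This is an equivalence relation. Each class is a clique or an independent set, and any two classes are joined completely or not at all.

**Lemma 4:** Let the twin classes of $G$ have sizes $n_1\ge\dots\ge n_K$, and let $r=n_2+\dots+n_K$. Then
$$N(G)\ge\lceil K/2\rceil!\qquad\text{and}\qquad N(G)\ge2^r/K!.$$

*Proof:* The first bound adapts Bochert's argument for primitive groups [26, Section 3.3]. Let $S$ be a largest vertex set that contains the support of no nonidentity automorphism. The permutations of $S$ give distinct labelings, so $N(G)\ge|S|!$.

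Suppose $K>2|S|$. Choose a set $T$ of $|S|+1$ vertices outside $S$, no two of them twins. By maximality, some automorphism $\sigma$ supported in $T$ has $\sigma v=u\ne v$ for some $v\in T$. Again by maximality, some nonidentity automorphism $\tau$ is supported in $S\cup\{v\}$. It must move $v$, say to $z\in S$.

Write $G(\cdot,\cdot)$ for adjacency. If $w\notin T$, then $\sigma$ fixes $w$, so $G(u,w)=G(v,w)$. If $w\in T\setminus\{u,v\}$, applying $\sigma^{-1},\tau,\sigma,\tau^{-1}$ in turn gives
$$G(u,w)=G(v,\sigma^{-1}w)=G(z,\sigma^{-1}w)=G(z,w)=G(v,w).$$
So $u$ and $v$ are twins, a contradiction.

For the second bound, use $|\operatorname{Aut}G|\le K!\prod_in_i!$ and
$$\frac{n!}{\prod_in_i!}=\prod_{i\ge2}\binom{n_1+\dots+n_i}{n_i}\ge2^r .$$
∎

Let $W_G$ be the $\{0,1\}$-valued graphon whose points are the twin classes of $G$, with masses $n_i/n$ and the adjacencies of $G$. Its diagonal value is 1 on classes that are cliques and 0 on the others.

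**Lemma 5:** Suppose $\gamma<\infty$ and $\epsilon>0$. There is a constant $C$ such that:

(a) for all $n,M\ge1$, at most $CM^{\gamma-1+\epsilon}$ isomorphism types in $\mathcal C_n^\circ$ have $N(G)\le M$;

(b) every graph satisfies $P_{W_G}(G)\ge C^{-1}N(G)^{-1-\epsilon}$.

*Proof:* Let $N(G)\le M=e^L$. For large $L$, Lemma 4 gives, uniformly in $n$,
$$K\log K\le3L,\qquad K=O(L/\log L),\qquad r\le6L. \tag{8}$$

For (a), it suffices to treat large $L$. Let $F$ be induced on one vertex from each twin class. Then $F\in\mathcal C^\circ$ and $N(F)\le M$. Lemma 3, with $\epsilon/6$ in place of $\epsilon$, leaves $O(M^{\gamma-1+\epsilon/2})$ types of $F$ for each $K$.

Given $n$ and $F$, we recover the type of $G$ by specifying a largest class, which classes are cliques, and the sizes of the other classes. There are at most
$$K\,2^K\binom{\lfloor6L\rfloor}{K-1}=e^{o(L)}$$
choices. Summing over $K$ proves (a).

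For (b), the sample from $W_G$ is isomorphic to $G$ whenever each class $i$ is drawn exactly $n_i$ times. The sequence $\kappa(m)=m!e^m/m^m$ is increasing and is at most $e\sqrt m$. Hence
$$N(G)P_{W_G}(G)\ge\frac{\kappa(n)}{\prod_i\kappa(n_i)}\ge\prod_{i\ge2}\frac1{e\sqrt{n_i}} .$$
Now $\sum_{i\ge2}\log(e\sqrt{n_i})\le\epsilon r/12+O_\epsilon(K)$. By (8) with $M=N(G)$, this is at most $\epsilon\log N(G)$ when $N(G)$ is large. When $N(G)$ is bounded, so are $K$ and $r$, by Lemma 4. ∎

### B. Alphabets for a hereditary class

A *template* is a finite or countable graph with loops allowed. A sequence $x_1,\dots,x_n$ of its vertices generates the graph on $[n]$ in which $i\ne j$ are adjacent when $x_i,x_j$ are. Call the template *admissible* if all graphs generated in this way lie in $\mathcal C$. An admissible template, with any distribution on its vertices, is a limit of $\mathcal C$. For patterns, the template consists of isolated loops.

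We say that $\mathcal C$ has *joint embedding* if any two of its members are induced subgraphs of a third. This holds, for instance, if $\mathcal C$ is closed under disjoint unions. The following is a standard application of Ramsey's theorem.

**Lemma 6:** (a) Every $F\in\mathcal C^\circ$ becomes admissible when suitable loops are added.

(b) If $\mathcal C$ has joint embedding, any two finite admissible templates extend to an admissible template on the disjoint union of their vertex sets.

*Proof:* (a) Let $F$ have vertex set $[k]$, and let $P_W(F)>0$ for a limit $W$. The set $B$ of $x\in\mathcal A^k$ with $\Pr(G_k=F\mid X_1^k=x)>0$ has positive measure. Sample $k$ groups of $m$ points. By $k$ applications of Jensen's inequality, all $m^k$ transversals lie in $B$ with probability at least $\mu^k(B)^{m^k}>0$.

Hence $\mathcal C$ contains a graph with $k$ groups of size $m$, in which all adjacencies between different groups follow $F$. By Ramsey's theorem, we can shrink each group to a clique or an independent set, with size tending to infinity with $m$. One of the $2^k$ outcomes occurs for infinitely many $m$, and it specifies the loops.

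(b) Let the two templates have $k$ vertices in total. From each template, generate a graph by repeating every vertex $m$ times. Embed both graphs in one member of $\mathcal C$, and choose disjoint subsets of size $\lfloor m/k\rfloor$ from the $k$ groups. By the bipartite Ramsey theorem, we can shrink these subsets until every two are joined completely or not at all, with sizes still tending to infinity. Again one outcome occurs infinitely often. ∎

### C. The worst-case ratio

**Theorem 3:** For every hereditary class with a nontrivial limit, $\hat\rho(\mathcal C)=\gamma$. If $\gamma<\infty$, there is one mixture code $q$ such that, for every $\epsilon>0$ and some constant $C_\epsilon$,
$$\log\frac1{q(G)}\le(\gamma+\epsilon)\log N(G)+2\log n+C_\epsilon \tag{9}$$
for all $n$ and all $G\in\mathcal C_n^\circ$.

*Proof:* Suppose $\gamma<\infty$. For each $m$, list representatives $F_{m,1},F_{m,2},\ldots$ of the isomorphism types in $\mathcal C_m^\circ$, in nondecreasing order of $N$. Let $q$ be the mixture that gives the graphon $W_{F_{m,j}}$ a weight proportional to
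$$\frac1{m^2\,j\log^2(j+1)} .$$
These weights are summable. The component graphons are not required to be limits of $\mathcal C$.

If $G$ is isomorphic to $F_{n,j}$, Lemma 5(a) gives $j\le CN(G)^{\gamma-1+\epsilon/3}$. Keep only this component of the mixture, and apply Lemma 5(b) with $\epsilon/3$. This gives (9), and then (7) gives $\hat\rho\le\gamma$.

Conversely, suppose (6) holds. Taking expectations under a nontrivial limit gives $H_n\le cH_n+o(n)$, so $c\ge1$ by (1). Some $G\in\mathcal C_n^\circ$ has $q(G)\le1/|\mathcal C_n^\circ|$. Its template from Lemma 6(a), with the uniform distribution, is a limit $W$ with $P_W(G)\ge n^{-n}$. So $\log|\mathcal C_n^\circ|\le cn\log n+o(n)$, and $c\ge\gamma$. ∎

**Corollary 1:** If $\gamma=1$, then for this code and every nontrivial limit of $\mathcal C$, almost surely
$$\frac{\log(1/q(G_n))}{H_n}\to1\qquad\text{and}\qquad\frac{\log N(G_n)}{H_n}\to1 .$$

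*Proof:* By Markov's inequality and the Borel–Cantelli lemma, almost surely $q(G_n)\le n^2P_W(G_n)$ for all large $n$. Combine this with (9), (7), (1) and Theorem 1. ∎

Thus, in these classes, the entropy can be read to first order from the symmetries of a single sample. The corollary applies to patterns, threshold graphs and cographs. More generally, it applies to every hereditary class of bounded twin-width, since such a class has $|\mathcal C_n|\le n!\,e^{O(n)}$ [27].

### D. The sourcewise ratio

In the lower bound of Theorem 3, the source changes with $n$ and the graph may be atypical. We now show that a loss persists for a fixed source and in expectation. Define
$$\phi(\gamma)=\sup_{t>0}\Big\{1+\frac{\gamma(1-e^{-t})^2-(1-e^{-t})}{t}\Big\},\qquad \beta=\sup_W\,\liminf_{n\to\infty}\frac{H_n}{n\log n},$$
where $W$ ranges over the limits of $\mathcal C$. Large $t$ shows that $\phi(\gamma)>1$ when $\gamma>1$, and $t=5/4$ shows that $\phi(\gamma)\ge2\gamma/5$.

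**Theorem 4:** Let $\mathcal C$ be a hereditary class with joint embedding and a nontrivial limit. Then
$$\max\{\phi(\gamma),\beta\}\le\rho(\mathcal C)\le\gamma .$$
In particular, $\rho(\mathcal C)=1$ if and only if $\gamma=1$, and $\rho(\mathcal C)<\infty$ if and only if $\gamma<\infty$.

*Proof:* For the upper bound, take expectations in (9) and use (7) and (1). For the lower bound, put $\rho_0=\max\{\phi(\gamma),\beta\}$. We may assume $\rho_0>1$, since $\rho\ge1$ always. Fix a code $q$.

*Step 1: a small perturbation defeats $q$ at one large sample size.* Fix $1<\lambda<\rho_0$, $0<\alpha<1$, and a finite admissible template $T$ with a distribution $\mu$. We claim that, for some arbitrarily large $n$, there are a finite admissible extension of $T$ and a distribution $\mu'=(1-\alpha)\mu+\alpha\nu$ on it such that
$$\mathbb E\log\frac1{q(G_n)}>\lambda H(G_n). \tag{10}$$

Let $t>0$ and a random graph $F\in\mathcal C_m^\circ$ be as chosen below. Put $s=1-e^{-t}$ and $n=\lceil tm/\alpha\rceil$, and let $m\to\infty$. For each value of $F$, Lemma 6 gives an admissible template on $V(T)\sqcup[m]$ that extends $T$ and, apart from loops, induces $F$ on $[m]$. Let $\nu$ be uniform on $[m]$. Generate $G_n$ from $n$ i.i.d. draws from $\mu'$, independent of $F$. For every value $f$ of $F$,
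$$H(G_n\mid F=f)\le nH(\mu')=(t+o(1))\,m\log m. \tag{11}$$

Let $S$ be the set of points of $[m]$ that are drawn. Then $\mathbb E|S|=(s+o(1))m$, and each pair lies in $S$ with probability $s^2+o(1)$. Write $\langle G\rangle$ for the isomorphism type of $G$. We have
$$H(\langle G_n\rangle\mid F)=O(m),$$
$$H(\langle G_n\rangle)\ge H(\langle F[S]\rangle)-n\log2,$$
$$H(\langle F[S]\rangle)\ge H(F[S]\mid S)-\mathbb E\log(|S|!) .$$
The first holds because, given $F$, the type is determined by the number of draws of each point, and there are at most $2^{n+m+|V(T)|}$ such count vectors. The second holds because $F[S]$ is isomorphic to one of the $2^n$ induced subgraphs of $G_n$. The third holds because a type has at most $|S|!$ labelings on $S$.

Combining them, and using that the mean divergence from any fixed $q$ is at least the mutual information,
$$\mathbb E\,D(P_{G_n\mid F}\,\|\,q)\ge I(F;G_n)\ge H(F[S]\mid S)-(s+o(1))\,m\log m. \tag{12}$$

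Suppose $\lambda<\phi(\gamma)$. Then $\gamma>1$, and we can choose $\gamma'<\gamma$ and $t$ with $\gamma's^2-s>(\lambda-1)t$. Take $F$ uniform on $\mathcal C_m^\circ$, along values of $m$ with $\log|\mathcal C_m^\circ|\ge\gamma'm\log m$. Shearer's inequality gives
$$H(F[S]\mid S)\ge(\gamma's^2-o(1))\,m\log m .$$

Suppose instead that $\lambda<\beta$. Choose $\beta'>\lambda$ and a limit of $\mathcal C$ whose entropies satisfy $H_k\ge\beta'k\log k-O(1)$. Choose $t$ so small that $(\beta'-1)s>(\lambda-1)t$. Let $F$ be the $m$-vertex sample of that limit. Convexity of $x\log x$ gives
$$H(F[S]\mid S)=\mathbb EH_{|S|}\ge(\beta's-o(1))\,m\log m .$$

In either case, for large $m$ the right side of (12) exceeds $\lambda-1$ times the right side of (11). Some value of $F$ therefore satisfies (10).

*Step 2: one source for infinitely many sample sizes.* A nontrivial limit generates some graph with both an edge and a nonedge. By Lemma 6(a), there is thus a finite admissible template $T_0$ with a distribution $\mu_0$ that gives a nontrivial source. Take $1<\lambda_k\uparrow\rho_0$. Apply Step 1 repeatedly, with weights $\alpha_k$, to obtain templates $T_0\subseteq T_1\subseteq\cdots$, distributions $\mu_k$, and sample sizes $n_k\to\infty$.

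As functions of the law of $G_{n_k}$, the left side of (10) is lower semicontinuous and the right side is continuous. Changing $\mu_k$ by $\tau$ in total variation changes that law by at most $n_k\tau$. So there is $\tau_k\in(0,1)$ such that the $k$th inequality holds for every distribution within $\tau_k$ of $\mu_k$, on any extension of $T_k$. Choose $\tau_0$ similarly to preserve nontriviality. At stage $j$, take $\alpha_j=2^{-j}\min_{k<j}\tau_k$.

Then $\mu_k$ converges in total variation to a distribution on the admissible template $\bigcup_kT_k$, and this distribution is within $\tau_k$ of $\mu_k$ for every $k$. It defines a nontrivial limit of $\mathcal C$ with $\mathbb E\log(1/q(G_{n_k}))>\lambda_kH_{n_k}$ for all $k$. ∎

A *unit ball graph* in $\mathbb R^d$ is obtained by placing the vertices at points of $\mathbb R^d$ and joining those at distance at most 1.

**Corollary 2:** For the class of unit ball graphs in $\mathbb R^d$, $\rho=\hat\rho=d$.

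*Proof:* The class is closed under disjoint unions. Its members on $[n]$ are determined by the signs of $\binom n2$ quadratic polynomials in $dn$ variables. Warren's bound on sign patterns [28] gives $|\mathcal C_n|\le n^{dn}e^{O(n)}$, so $\gamma\le d$. It remains to show that $\beta\ge d$.

Let $\mu$ be the standard Gaussian measure. Let $D(x,y)$ be the $\mu$-measure of the symmetric difference of the unit balls around $x$ and $y$. Since the density is bounded below on the ball around $x$, we have $D(x,y)\ge c(x)\min(1,|x-y|)$ for some $c(x)>0$. Now $e^{-g_m}$ is the measure of the set of points having the same adjacencies to $X_1^m$ as $X_0$. Jensen's inequality therefore gives
$$\mathbb E[g_m\mid X_0=x]\ge-\log\int(1-D(x,y))^m\,d\mu(y)\ge d\log m-C(x).$$
As $g_m\ge0$, Fatou's lemma yields $\liminf\eta_m/\log m\ge d$. By (3), $\beta\ge d$. ∎

Theorem 4 determines the sourcewise ratio exactly when $\gamma$ is $1$, $\beta$ or $\infty$. For the remaining classes with joint embedding it determines the ratio within a factor of $5/2$, and we leave the exact value open.
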